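# A Short Proof of Primal Convergence in a Dual Scheme for Traffic Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson, Liu and Patriksson (1997) proved that the simple averages of the shortest route flows generated by a dual subgradient scheme with modified harmonic step lengths converge to traffic equilibrium. Their theorem assumes fixed demands and separable travel times that are positive, continuous, strictly increasing and unbounded. We give a short, self-contained proof under the same assumptions. It uses no dual function, no duality theorem and no complementarity argument. Their place is taken by Wardrop's equilibrium inequality, applied twice: it draws the travel time estimates to their equilibrium values, and it shows that the averaged flows need only be bounded from above.

The proof also gives the companion theorem for averages weighted by divergent series step lengths. With modified harmonic step lengths, it extends to asymmetric travel times that are continuous, strongly monotone and never below their positive free-flow values.

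**Keywords:** *Traffic Assignment, Traffic Equilibrium, Subgradient Optimization, Primal Convergence, Variational Inequalities.*

## 1 Introduction

In a traffic assignment problem, given travel demands are to be distributed over the routes of a congested network so that no traveller can find a quicker route (Wardrop, 1952). We consider the model with fixed demands.

Let $\mathcal A$ be the arc set of a finite directed network. Each arc $a$ has a travel time function $t_a:[0,\infty)\to(0,\infty)$, which is continuous, strictly increasing and unbounded. It therefore has a continuous, strictly increasing inverse $t_a^{-1}$ on $[t_a(0),\infty)$. Each origin–destination pair has a nonnegative demand and at least one route, and $D$ denotes the total demand.

Let $H$ be the polytope of nonnegative flows on simple routes that meet the demands, and let $\Delta$ be the arc–route incidence matrix. The feasible arc flows form the polytope $F=\Delta H$, and $0\le y_a\le D$ for all $y\in F$. The problem is (Beckmann et al., 1956)

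$$
\text{[TAP]}\qquad \min\ T(f)=\sum_{a\in\mathcal A}\int_0^{f_a}t_a(s)\,ds\qquad\text{s.t.}\quad f=\Delta h,\quad h\in H .
$$

Vector inequalities, maxima and the mappings $t$ and $t^{-1}$ are understood component-wise. Norms are Euclidean.

Fukushima (1984) applied subgradient optimization to a Lagrangean dual of the traffic assignment problem. The shortest route flows produced by such a method do not converge in general. Building on work by Shor (1985) for linear programs, Larsson, Liu and Patriksson (1997), henceforth LLP, showed that suitable averages of them do. Their main result, Theorem 3, concerns simple averages and modified harmonic step lengths. Their Theorem 2 concerns averages weighted by step lengths that tend to zero and have an infinite sum. Such results were carried over to general convex programs by Larsson, Patriksson and Strömberg (1999), and to more general weights by Gustavsson et al. (2015).

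These proofs rest on duality theory and on a convergence theorem for subgradient methods. They then estimate the averages twice: from above, and, on the arcs where the projection is eventually inactive, from below. We show that for [TAP] both the duality theory and the second estimate can be omitted. What remains is proved from first principles.

Section 2 gives the two properties of [TAP] that we need. Section 3 contains the proof and compares it with the earlier ones. Section 4 treats two extensions, and Section 5 concludes.

## 2 Characteristics of the Problem

The first property is the familiar variational form of Wardrop's condition (Smith, 1979; Dafermos, 1980).

**Proposition 1** *The problem* [TAP] *has a unique optimal arc flow $f^*$. The travel times $u^*=t(f^*)$ satisfy $u^*\ge t(0)>0$ and*

$$
\langle u^*,\,y-f^*\rangle\ge 0\qquad\text{for all } y\in F. \tag{1}
$$

**Proof:** The function $T$ is continuous and strictly convex on the compact convex set $F$, so it has a unique minimizer $f^*$. The left side of (1) is the derivative of $T$ at $f^*$ in the feasible direction $y-f^*$. □

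The optimal route flows thus form the set $H^*=\{h\in H\mid \Delta h=f^*\}$. We say that route flows $h(l)\in H$, with arc flows $f(l)=\Delta h(l)$, *converge to equilibrium* if

$$
\lim_{l\to\infty}f(l)=f^*\qquad\text{and}\qquad \lim_{l\to\infty}\ \min_{h\in H^*}\|h-h(l)\|=0 .
$$

The second property is that a one-sided bound suffices for this.

**Proposition 2** *If $h(l)\in H$ and $\limsup_l f_a(l)\le f_a^*$ for every $a\in\mathcal A$, then the flows $h(l)$ converge to equilibrium.*

**Proof:** Any accumulation point $\tilde h$ lies in $H$ and satisfies $\Delta\tilde h\le f^*$. Since $u^*>0$, strict inequality on any arc would contradict (1). Hence $\Delta\tilde h=f^*$, that is, $\tilde h\in H^*$. As $H$ is compact, both limits follow. □

The underlying fact, that the constraints $\Delta h=f$ may be relaxed to $\Delta h\le f$, is known. LLP mention it when reviewing a cutting plane method, but do not use it in their convergence proofs.

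## 3 Convergence of the Scheme

### 3.1 Theory

The scheme starts from any $u^1\ge t(0)$; LLP take $u^1=t(0)$. In iteration $k$, all demand is assigned to routes that are shortest for the arc times $u^k$, with ties resolved arbitrarily. This gives $h^k\in H$ and $y^k=\Delta h^k$ with

$$
\langle u^k,\,y^k-y\rangle\le 0\qquad\text{for all } y\in F. \tag{2}
$$

With a step length $\gamma_k>0$, the times are then updated by

$$
f^k=t^{-1}(u^k),\qquad u^{k+1}=\max\{u^k+\gamma_k(y^k-f^k),\ t(0)\}. \tag{3}
$$

We write $e^k=u^k-u^*$. The three theorems below are numbered as in LLP.

**Theorem 1** *If $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, then $u^k\to u^*$ and $f^k\to f^*$.*

**Proof:** The component $u^k_a$ can increase only if $f_a^k<y_a^k\le D$, hence only if $u_a^k<t_a(D)$, and then by at most $D\max_j\gamma_j$. So the iterates stay in a compact set $U\subset\{u\mid u\ge t(0)\}$, and $\|y^k-f^k\|^2\le G$ for some constant $G$.

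By (1) and (2), $\langle e^k,y^k-f^*\rangle\le0$. Therefore

$$
\langle e^k,\,y^k-f^k\rangle\le-\varphi(u^k),\qquad\text{where}\quad \varphi(u)=\langle u-u^*,\ t^{-1}(u)-t^{-1}(u^*)\rangle .
$$

The function $\varphi$ is continuous, and it is positive for $u\neq u^*$ because each $t_a^{-1}$ is strictly increasing. Taking the maximum with $t(0)\le u^*$ moves no component away from $u^*$, so

$$
\|e^{k+1}\|^2\le\|e^k+\gamma_k(y^k-f^k)\|^2\le\|e^k\|^2-2\gamma_k\varphi(u^k)+G\gamma_k^2 . \tag{4}
$$

Let $\varepsilon>0$. By compactness, there is an $m>0$ such that $\varphi(u)\ge m$ whenever $u\in U$ and $\|u-u^*\|^2\ge\varepsilon$. For all large $k$ we have $G\gamma_k\le m$ and $G\gamma_k^2\le\varepsilon$, and then (4) gives

$$
\|e^{k+1}\|^2\le\max\{\|e^k\|^2-m\gamma_k,\ 2\varepsilon\},
$$

the first bound applying if $\|e^k\|^2\ge\varepsilon$ and the second otherwise. Since $\sum_k\gamma_k=\infty$, the quantity $\|e^k\|^2$ eventually falls to at most $2\varepsilon$ and never exceeds it again. Thus $u^k\to u^*$, and $f^k=t^{-1}(u^k)\to f^*$. □

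Dropping the maximum in (3) gives the only estimate of $y^k$ that we need:

$$
y^k\le f^k+\frac{e^{k+1}-e^k}{\gamma_k}. \tag{5}
$$

Each of the two primal theorems follows by averaging (5). Neither depends on the other.

**Theorem 2** *Let $\gamma_k\to0$ and $\Gamma_l=\sum_{k=1}^l\gamma_k\to\infty$. Then the weighted averages $h(l)=\Gamma_l^{-1}\sum_{k=1}^l\gamma_kh^k$ converge to equilibrium.*

**Proof:** By (5),

$$
f(l)\le\frac1{\Gamma_l}\sum_{k=1}^l\gamma_kf^k+\frac{e^{l+1}-e^1}{\Gamma_l}.
$$

By Theorem 1, the right side tends to $f^*$, and Proposition 2 applies. □

We come to the main theorem. LLP allow an arbitrary positive constant in the numerator of $\gamma_k$; it is absorbed here into $b$ and $c$.

**Theorem 3** *Let $\gamma_k=1/(b+ck)$, where $b\ge0$ and $c>0$. Then the simple averages $h(l)=\frac1l\sum_{k=1}^lh^k$ converge to equilibrium.*

**Proof:** The last term of (5) equals $(b+ck)e^{k+1}-(b+c(k-1))e^k-ce^k$. Averaging and telescoping, we obtain

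$$
f(l)\le\frac1l\sum_{k=1}^l\big(f^k-ce^k\big)+\frac{(b+cl)e^{l+1}-be^1}{l}.
$$

By Theorem 1, $f^k\to f^*$ and $e^k\to0$. So the right side tends to $f^*$, and Proposition 2 applies. □

### 3.2 Comparison with Earlier Proofs

Several of the steps above are borrowed. The boundedness argument and the summation of (5) are condensed from LLP, and the summation by parts in Theorem 3 is the one behind Kronecker's lemma. The passage from (4) to convergence is the classical argument for divergent series step lengths (Ermol'ev, 1966; Shor, 1985), which LLP cite and we have written out. The simplification consists in removing two parts of the earlier proofs.

*The duality theory.* LLP introduce the dual function and describe its subdifferential, so that a convergence theorem for subgradient methods can be quoted. To identify the limit they use uniqueness of the dual solution, strong duality and the saddle point characterization of optimal solutions (their Propositions 2–4). Here the limit $t(f^*)$ is named at the outset, and all of this is replaced by combining the inequalities (1) and (2).

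*The lower estimate.* Having reached $\Delta\tilde h\le f^*$, LLP separate the arcs with $f_a^*=0$ from those with $f_a^*>0$. For the latter they show that the projection is eventually inactive, and then redo the summation with a correction for the initial iterations, leaving the details to the reader. Proposition 2 makes this half of the argument unnecessary. We never ask where or when the projection is active.

The proofs of Larsson et al. (1999) and Gustavsson et al. (2015) apply to general convex programs, which ours does not. Specialized to [TAP], however, they retain both parts. After proving dual convergence, they verify that an accumulation point is feasible, solves the Lagrangean subproblem at the dual limit, and satisfies complementary slackness. Only the first of these three verifications has a counterpart above. Related results for linear programs are given by Sherali and Choi (1996) and Anstreicher and Wolsey (2009).

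Another line of work bounds the error of the averages directly through the dual function. Examples are Nedić and Ozdaglar (2009), for constant step lengths, and Kubentayeva and Gasnikov (2020), for other dual methods for [TAP]. These analyses give rates, but their averaging weights are tied to the step lengths. They do not cover the combination of equal weights and harmonic step lengths in Theorem 3.

## 4 Some Extensions

Nothing in this section is needed for Theorems 1–3.

### 4.1 Postponed Averaging

LLP observe that the averaging may begin at any iteration $L$. This case is contained in Theorems 2 and 3, since the starting point is arbitrary: regard $u^L$ as the first iterate and, in Theorem 3, replace $b$ by $b+c(L-1)$.

### 4.2 Asymmetric Travel Times

The objective $T$ was used only in Proposition 1. The argument can therefore be applied to asymmetric models, which have no such objective. LLP formulate the scheme for these models as a topic for further research.

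Let $t_a(f)$ now depend on the whole vector $f\ge0$. Assume that $t$ is continuous and that, for some $\sigma>0$,

$$
t(f)\ge t(0)>0,\qquad \langle t(f)-t(f'),\,f-f'\rangle\ge\sigma\|f-f'\|^2\qquad\text{for all } f,f'\ge0 . \tag{6}
$$

A variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex subset of a Euclidean space has exactly one solution (Facchinei and Pang, 2003, Theorem 2.3.3). Hence there is a unique $f^*\in F$ satisfying (1) with $u^*=t(f^*)$, and we define $H^*$ as before. Likewise, for each $u$ there is a unique $z(u)\ge0$ with

$$
\langle t(z(u))-u,\ f-z(u)\rangle\ge0\qquad\text{for all } f\ge0. \tag{7}
$$

The scheme is (2)–(3) with $f^k=z(u^k)$.

**Theorem 4** *Let $t$ be continuous and satisfy (6), and let $\gamma_k=1/(b+ck)$, where $b\ge0$ and $c>0$. Then the simple averages of the flows $h^k$ converge to equilibrium.*

To obtain convergence of $u^k$ we use a standard quasi-Fejér argument, of the kind applied to variational inequalities by Bello Cruz and Iusem (2010).

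**Proof:** Adding two instances of (7) and using (6) gives

$$
\langle u-v,\ z(u)-z(v)\rangle\ge\sigma\|z(u)-z(v)\|^2 ,
$$

so $z$ is continuous. Define

$$
g(u)=\max_{y\in F}\,\langle u,f^*-y\rangle\ge0,\qquad \psi(u)=2g(u)+\sigma\|z(u)-f^*\|^2 .
$$

Then $\psi$ is continuous and nonnegative, and $\psi(u^*)=0$.

Let $v\ge t(0)$ be any zero of $\psi$, so that $g(v)=0$ and $z(v)=f^*$. Then

$$
\langle u^k-v,\,y^k-f^*\rangle\le-g(u^k),\qquad \langle u^k-v,\,f^k-f^*\rangle\ge\sigma\|f^k-f^*\|^2 .
$$

Also $\|y^k-f^k\|^2\le2R^2+2\|f^k-f^*\|^2$, where $R$ is the diameter of $F$. Expanding the square as in (4), we find that as soon as $\gamma_k\le\sigma/2$,

$$
\|u^{k+1}-v\|^2\le\|u^k-v\|^2-\gamma_k\psi(u^k)+2R^2\gamma_k^2. \tag{8}
$$

First take $v=u^*$. Since $\sum_k\gamma_k^2<\infty$ and $\sum_k\gamma_k=\infty$, summing (8) shows that $\{u^k\}$ is bounded and that $\liminf_k\psi(u^k)=0$. Some subsequence therefore converges to a zero $\bar u\ge t(0)$ of $\psi$.

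Now take $v=\bar u$. For large $k$ and all $l\ge k$, (8) gives

$$
\|u^l-\bar u\|^2\le\|u^k-\bar u\|^2+2R^2\sum_{j\ge k}\gamma_j^2 .
$$

Letting $k\to\infty$ along the subsequence shows that $u^l\to\bar u$, and so $f^l\to z(\bar u)=f^*$.

The proof of Theorem 3 now applies with $e^k=u^k-\bar u$, because Proposition 2 requires only (1) and $u^*>0$. □

## 5 Summary, Conclusions and Further Research

We have proved the primal convergence theorems of LLP, under their assumptions, without forming the dual problem. Wardrop's inequality makes the travel time estimates converge. The update formula then bounds the averaged flows from above by a sequence tending to $f^*$, and no feasible flow other than $f^*$ lies below $f^*$.

The last step relies on the travel times being positive and on the relaxed constraints merely defining the arc flows. It is therefore not a substitute for the theory for general convex programs. It would be of interest to determine which side constrained assignment models admit a similar one-sided argument, and whether strict monotonicity, together with solvability of (7), is enough in Theorem 4.
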